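\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{Multiscale Piecewise Deterministic Markov Process with Point Channels: Exact Rate in the Central Limit Theorem and in a Langevin Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \cite{GT2}, Genadot and Thieullen stated a central limit theorem for a slow-fast stochastic Hodgkin-Huxley model. We find the exact speed of convergence, on a finite time interval, for a fixed number of point channels and under their assumptions on the jump rates. Suppose that the limiting noise does not vanish. When all transitions have rates of order $1/\e$, the Wasserstein distance in $\cC([0,T],H^s)$ between the fluctuations and their Gaussian limit, which is in general not centered, is of order $\e^{1/4-s/2}\log^{3/4-s/2}(1/\e)$ for $0\leq s<1/2$. There is no convergence for $s\geq1/2$. When some transitions are slow, an explicit coupling achieves the same order outside an event of vanishing probability, and no coupling does better. For this coupling we also obtain the leading term, with its constant, of the largest deviation of the potential from the averaged one, and the exact order of the error of a Langevin approximation in which only the noise is smoothed.
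\end{abstract}

\section{Introduction}

In \cite{GT1,GT2}, Genadot and Thieullen considered a nerve fiber carrying finitely many ion channels, some of whose transitions are accelerated by a factor $1/\e$. The potential $u^\e$ and the states of the channels form a Piecewise Deterministic Markov Process (PDMP) in infinite dimension. The first paper shows that $u^\e$ converges to an averaged potential $u$. The main theorem of the second one is a central limit theorem, without a rate, for $z^\e=(u^\e-u)/\sqrt\e$. Here we determine how far $z^\e$ is from its limit, up to multiplicative constants. For the $L^2$ norm, uniformly on a finite time interval, the answer is $\e^{1/4}\log^{3/4}(1/\e)$ unless the limiting noise vanishes.

PDMPs go back to Davis \cite{Davis}. The spatial neuron model is due to Austin \cite{Austin}, its description as a PDMP to Buckwar and Riedler \cite{BR}, and limit theorems for a growing number of channels can be found in \cite{RTW}. For fast switching in finite dimension, the central limit theorem is proved in \cite{PTW}. Sun and Xie \cite{SX} obtained its optimal weak order $\sqrt\e$, at a fixed time and for smooth test functions, and noted that \cite{PTW,GT1,GT2} give no order. Pathwise diffusion approximations in finite dimensional averaging are studied by Kifer \cite{Kifer}. In Hilbert spaces, Qian and Yin \cite{QY} recently proved moderate deviations with state-dependent switching. They need a reaction term which is Lipschitz from the space to itself, and this excludes point currents. Parabolic problems with rapidly varying random boundary terms are treated in \cite{WRDH,AC}. We know of no earlier rate in the central limit theorem for the present model.

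The rate has a simple origin. Put $L=\log(1/\e)$. Over time intervals whose length is a small multiple of $\e L$, a bounded current cannot follow the largest increments of a Brownian motion. The resulting error is of size $\sqrt\e L$, and the heat kernel multiplies it by $(\e L)^{-1/4}$ in $L^2$. An obstruction of this kind \cite{Bartfai} also shows that the Koml\'os-Major-Tusn\'ady approximation \cite{KMT} is optimal.

Most of the work lies in the matching upper bound. Strong approximations have been applied to jump processes since Kurtz \cite{Kurtz}, and the logarithmic rate is known for additive functionals of a Markov chain \cite{MR,BS}. However, a point channel is not a Markov chain. It feels its own current, and this feedback is as large as the fluctuations. We first extract the mean effect of the feedback, with an error of order $\sqrt\e$, by using one corrector for each Fourier mode. We then compare the remaining martingale with that of channels whose rates are frozen on a graded time mesh. Finally, we solve the limiting equation path by path.

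Sections \ref{Not} to \ref{Sing} contain the notations and the model. The results are stated in Section \ref{Main} and proved in Section \ref{Proofs}, directly in the multiscale case. Section \ref{Ex} makes them explicit for two-state channels. The appendix provides the strong approximation of a frozen channel.

\subsection{Notations}\label{Not}

Fix $T>0$. Let $I=[0,1]$, $e_k=\sqrt2\sin(k\pi\cdot)$ and $\lambda_k=(k\pi)^2$ for $k\geq1$, and let $(\cdot,\cdot)$ be the scalar product of $L^2(I)$. The space $H^s$ has norm $\|v\|_s^2=\sum_k\lambda_k^s(v,e_k)^2$. Thus $H^0=L^2(I)$, $H^1=H^1_0(I)$ and $H^{3/4}\subset\cC(I)$. We write $\|w\|_{T,s}=\sup_{t\leq T}\|w_t\|_s$, and $\|w\|_\infty$ for the supremum over all the variables.

The Dirichlet heat semigroup $e^{t\D}$ has kernel $p_t(x,x')=\sum_ke^{-\lambda_kt}e_k(x)e_k(x')$. It decays exponentially as $t\to\infty$, and for $t>0$, $s\geq0$ and $n=0,1,2$,
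\begin{equation}\label{kernel}
\|\partial_t^np_t(\cdot,x)\|_s\leq Ct^{-n-1/4-s/2},\qquad|\partial_t^np_t(x,x')|\leq Ct^{-n-1/2}.
\end{equation}
By Gronwall's lemma we mean the following singular version \cite[Lemma 7.1.1]{Henry}. If $\phi,A\geq0$ are integrable on $[0,T]$ and $\phi\leq A+Ct^{-1/2}*\phi$, then $\phi\leq A+C't^{-1/2}*A$.

For a function $D$ on $[0,T]$ and $0<\gamma<1$ we set
\[
\omega_D(\ell)=\sup_{|t-t'|\leq\ell}|D(t)-D(t')|,\qquad[D]_\gamma=\int_0^\infty\omega_D(\ell)\,\ell^{-1-\gamma}d\ell .
\]
Note that $\omega_D(\ell)\leq[D]_\gamma\ell^\gamma$, and that $[D]_{1/4}\leq C[D]_\gamma$ when $\gamma\geq1/4$.

Throughout, $L=\log(1/\e)$, and $\e$ is so small that $L\geq1$ and $\e L\leq\min(1,T)$. The constants $c,C>0$ are deterministic and independent of $\e$. They may depend on $T$, on $s$ and on all the data of the model. For a random variable $Z$ and a number $a$, we write
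\[
Z\preceq a\quad\text{if}\quad(\EE|Z|^q)^{1/q}\leq C_q\,a\ \text{ for every }q\in[1,\infty),
\]
with $C_q$ independent of $\e$ and of running parameters such as $\ell$ or $k$. Such bounds can be multiplied, summed and integrated, by the inequalities of H\"older and Minkowski.

\subsection{The model}\label{Mod}

There are $N$ channels, at distinct points $x_1,\dots,x_N$ of $(0,1)$. By the method of images,
\begin{equation}\label{diag}
|p_t(x_i,x_m)-1_{i=m}(4\pi t)^{-1/2}|\leq C .
\end{equation}
Each channel has a state in a finite set $E=E_1\sqcup\dots\sqcup E_l$. In state $\xi$ and at potential $y$ it produces the current $g(\xi,y)=N^{-1}c_\xi(v_\xi-y)$, where $c_\xi\geq0$ and $v_\xi\in\R$. The potential is the mild solution of
\begin{equation}\label{dyn}
\partial_tu^\e_t=\D u^\e_t+\sum_{i=1}^Ng(r^\e_t(i),y^\e_i(t))\,\delta_{x_i},\qquad y^\e_i(t)=u^\e_t(x_i),
\end{equation}
with zero Dirichlet boundary conditions. The initial data $u_0\in H^1$ and $r_0\in E^N$ are deterministic. The state $r^\e(i)$ jumps from $\xi$ to $\zeta$ at rate $\e^{-1}\alpha_{\xi\zeta}(y^\e_i(t))$ if $\xi$ and $\zeta$ are in the same class $E_j$, and at rate $\alpha_{\xi\zeta}(y^\e_i(t))$ otherwise. We denote by $\bar r^\e_t(i)$ the index of the class of $r^\e_t(i)$. The case $l=1$ is called the all fast case.

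Let $Q(y)$ be the generator on $E$ made of the rates $\alpha_{\xi\zeta}(y)$ inside the classes. The following assumptions, taken from \cite{GT2}, are in force in the whole paper.
\begin{itemize}
\item[(A1)] Each $\alpha_{\xi\zeta}$ is Lipschitz with a Lipschitz derivative. Either it vanishes identically, or it takes its values in a fixed interval $[\alpha_-,\alpha_+]\subset(0,\infty)$.
\item[(A2)] For all $j$ and $y$, $Q(y)$ has a unique invariant probability $\mu_j(y)$ on $E_j$.
\end{itemize}
The support of $\mu_j(y)$ is the only closed communicating class in $E_j$, and it does not depend on $y$.

\subsection{The averaged model and its coefficients}\label{Sing}

Let $f_j(y)=\sum_\xi\mu_j(y)(\xi)g(\xi,y)$. The averaged PDMP $(u,\bar r)$ of \cite{GT1} starts from $u_0$ and the classes of $r_0$, and solves
\[
\partial_tu_t=\D u_t+\sum_if_{\bar r_t(i)}(\bar y_i(t))\,\delta_{x_i},\qquad\bar y_i(t)=u_t(x_i).
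\]
Its component $\bar r(i)$ jumps from $j$ to $j'$ at rate $\sum_{\xi\in E_j,\zeta\in E_{j'}}\mu_j(\bar y_i)(\xi)\alpha_{\xi\zeta}(\bar y_i)$.

Given the jumps, both equations reduce to Volterra systems at the points $x_i$, with locally Lipschitz currents of linear growth. By (\ref{kernel}) and Gronwall's lemma, they have unique solutions in $\cC([0,T],H^1)$, and $|u^\e|,|u|\leq C_0$ for a deterministic $C_0$. From now on $y$ ranges over $Y=[-C_0-1,C_0+1]$. In particular all currents are bounded.

For $\phi:E\to\R$ and $\xi\in E_j$, put $\Pi(y)\phi(\xi)=\mu_j(y)(\phi)$. We often omit $y$. The eigenvalues of $\Pi-Q$ have positive real parts, so $R_\nu=(\nu+\Pi-Q)^{-1}$ exists for $\nu\geq0$. By Cramer's rule and compactness, $\Pi$ and $R_\nu$ have Lipschitz derivatives in $y$, and
\begin{equation}\label{resolvent}
|R_\nu|+|\partial_yR_\nu|\leq C(1+\nu)^{-1},\qquad|\partial_\nu R_\nu|\leq C(1+\nu)^{-2}.
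\end{equation}
If $\Pi\phi=0$, then $(\nu-Q)R_\nu\phi=\phi$. Define
\[
h=g-\Pi g,\qquad\Phi=R_0h-\int_0^y\Pi\,\partial_y(R_0h)\,dy',\qquad\Psi=\partial_y\Phi .
\]
The integral is constant on each class. Hence $\Phi$ solves the Poisson equation $Q\Phi=-h$, as in \cite{PTW,GT2}, with the normalization $\Pi\Psi=0$. The function $\Psi$ is Lipschitz. Let
\[
\Gamma(\phi,\psi)(\xi)=\sum_{\zeta\neq\xi}Q_{\xi\zeta}(\phi(\zeta)-\phi(\xi))(\psi(\zeta)-\psi(\xi)),
\]
so that $\Gamma(\phi,\psi)=Q(\phi\psi)-\phi Q\psi-\psi Q\phi$. The coefficients of the limit are $\sigma_j\geq0$ and $b_j$, given by
\begin{equation}\label{coef}
\sigma_j^2=2\mu_j(h\Phi)=\mu_j(\Gamma(\Phi,\Phi)),\qquad b_j(y)=\frac1\pi\int_0^\infty\beta_j(x^2,y)\,dx,
\end{equation}
where $\beta_j(\nu,y)=-\mu_j(h\,QR_\nu\Psi)$. In other words, $b_j=\frac12\mu_j(h\,(-Q)^{1/2}\Psi)$.

Both coefficients are Lipschitz on $Y$. For $b_j$ this follows from (\ref{resolvent}). As for $\sigma_j$, it is the Euclidean norm of the vector with entries $(\mu_j(\xi)Q_{\xi\zeta})^{1/2}(\Phi(\zeta)-\Phi(\xi))$, $\xi\neq\zeta$, and each $\mu_j(\xi)Q_{\xi\zeta}$ is identically zero or bounded below. This also shows that $\sigma_j(y)=0$ if and only if $g(\cdot,y)$ is constant on the support of $\mu_j$.

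\section{Main results}\label{Main}

\subsection{Fluctuations}

Let $W$ be a standard Brownian motion in $\R^N$, independent of $(u,\bar r)$. Denote by $\bar a_i(t)$, $\bar b_i(t)$ and $\bar\sigma_i(t)$ the values of $f_j'$, $b_j$ and $\sigma_j$ at $j=\bar r_t(i)$, $y=\bar y_i(t)$. Set
\[
M_i(t)=\int_0^t\bar\sigma_i\,dW_i,\qquad X_i(t)=M_i(t)+\int_0^t\bar b_i\,dt',\qquad\sigma_*=\max_i\sup_{0\leq t<T}\bar\sigma_i(t).
\]
The limit of $z^\e=(u^\e-u)/\sqrt\e$ solves
\begin{equation}\label{limit}
dz_t=\D z_t\,dt+\sum_i\delta_{x_i}\big(\bar a_i(t)z_t(x_i)\,dt+dX_i(t)\big),\qquad z_0=0 .
\end{equation}
The term $z_t(x_i)$ is given a meaning by integrating in time. Let $D:[0,T]\to\R^N$ be continuous with $D(0)=0$. We say that $w\in\cC([0,T],H^0)$ solves (\ref{limit}) \emph{with input $D$} if $V_t=\int_0^tw_{t'}dt'$ is continuous on $[0,T]\times I$ and, for all $k$ and $t$,
\begin{equation}\label{weak}
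(w_t,e_k)=-\lambda_k(V_t,e_k)+\sum_ie_k(x_i)J_i(t),\qquad J_i(t)=D_i(t)+\int_0^t\bar a_i\,dV(x_i).
\end{equation}
We shall see that $\bar a_i$ has bounded variation, so the last integral is defined by integration by parts.

\begin{proposition}\label{exist}
Equation (\ref{limit}) with input $X$ has a unique solution $z$. Its paths are in $\cC([0,T],H^s)$ for all $s<1/2$, and it is Gaussian conditionally on $(u,\bar r)$.
\end{proposition}

When $l>1$ the process $u$ is random, and $z^\e$ depends on the joint law of $u^\e$ and $u$. By a \emph{coupling} we mean a realization of $(u^\e,r^\e)$ and $(u,\bar r,W)$ on one probability space. We write
\[
\Omega_\e=\{\bar r^\e_t=\bar r_t\text{ for all }t\leq T\},\qquad\rho_s(\e)=\e^{1/4-s/2}L^{3/4-s/2}.
\]

\begin{theorem}\label{CLT}
Assume (A1) and (A2).
\begin{itemize}
\item[(i)] For each $\e$ there is a coupling such that $\PP(\Omega_\e^c)\leq C\sqrt\e L^{3/2}$ and, for all $s\in[0,1/2)$,
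\[
1_{\Omega_\e}\|z^\e-z\|_{T,s}\preceq\rho_s(\e).
\]
In particular, $z^\e$ then converges in law to $z$ in $\cC([0,T],H^s)$.
\item[(ii)] For $s\in[0,1/2)$ there is $c>0$ such that, for every family of couplings,
\[
\lim_{\e\to0}\PP\big(\|z^\e-z\|_{T,s}\geq c\,\sigma_*^{3/2-s}\rho_s(\e)\big)=1 .
\]
\item[(iii)] Almost surely on $\{\sigma_*>0\}$, we have $\|z\|_{T,1/2}=\infty$.
\end{itemize}
\end{theorem}

In the all fast case, $u$ and $\sigma_*$ are deterministic and $\Omega_\e$ is the whole space. Let $\mathcal W_{q,s}$ be the Wasserstein distance of order $q\in[1,\infty)$ between laws on $\cC([0,T],H^s)$. If $\sigma_*>0$ and $0\leq s<1/2$, the theorem gives, for small $\e$,
\[
c\,\e^{1/4-s/2}\log^{3/4-s/2}(1/\e)\leq\mathcal W_{q,s}(z^\e,z)\leq C_q\,\e^{1/4-s/2}\log^{3/4-s/2}(1/\e).
\]

Theorem 2 of \cite{GT2} asserts convergence in $\cC([0,T],H^1)$ to a limit without the drift $\bar b$. (We always refer to the first arXiv version.) For point channels, both features have to be amended. Part (iii) rules out every $H^s$ with $s\geq1/2$ when the noise does not vanish, and Section \ref{Ex} shows that $b_j$ is not zero in general. The threshold $1/2$ is familiar from equations with boundary noise \cite{DPZ}. Our proofs do not use the results of \cite{GT2}. We do not study the norms with $s<0$, nor the dependence of the constants on $N$.

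\subsection{Maximal deviation and Langevin approximation}

Although $z$ has less than half a derivative, Theorem \ref{CLT} is precise enough to describe $u^\e-u$ in the uniform norm.

\begin{theorem}\label{Max}
Assume (A1) and (A2). For the couplings of Theorem \ref{CLT}(i), as $\e\to0$,
\[
\frac{\sup_{t\leq T,\,x\in I}|u^\e_t(x)-u_t(x)|}{\sqrt\e\,\log(1/\e)}-\frac{\sigma_*}{\sqrt{2\pi}}\longrightarrow0\quad\text{in probability.}
\]
In the all fast case this statement does not involve any coupling.
\end{theorem}

To define a Langevin equation, \cite{GT2} replaces the Dirac masses of the model by mollifiers, and then shows that the solution tends to the averaged potential. We keep the point channels, smooth only the noise, on the spatial scale $\sqrt\e$, and compare the solution with $u^\e$ itself. Extend $f_j$, $b_j$ and $\sigma_j$ continuously by constants outside $Y$. With $\tilde y_i(t)=\tilde u^\e_t(x_i)$ and $\tilde u^\e_0=u_0$, consider
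\begin{equation}\label{lang}
d\tilde u^\e_t=\Big[\D\tilde u^\e_t+\sum_i(f_{\bar r_t(i)}+\sqrt\e\,b_{\bar r_t(i)})(\tilde y_i)\,\delta_{x_i}\Big]dt+\sqrt\e\sum_i\sigma_{\bar r_t(i)}(\tilde y_i)\,p_\e(\cdot,x_i)\,dW_i .
\end{equation}
Here $\bar r$ is still the jump component of the averaged process.

\begin{theorem}\label{Lang}
Assume (A1) and (A2), and let $s\in[0,1/2)$. Equation (\ref{lang}) has a unique mild solution with paths in $\cC([0,T],H^1)$. For the couplings of Theorem \ref{CLT}(i),
\[
1_{\Omega_\e}\|u^\e-\tilde u^\e\|_{T,s}\preceq(\e L)^{3/4-s/2}.
\]
For every family of couplings, $\|u^\e-\tilde u^\e\|_{T,s}\geq c\,\sigma_*^{3/2-s}(\e L)^{3/4-s/2}$ with probability tending to one.
\end{theorem}

\section{Proofs}\label{Proofs}

We realize the channels by thinning. Fix a constant $\alpha^*\geq\alpha_+$, to be chosen in Section \ref{Coupling}. For each $i$ and $\xi\neq\zeta$, let $P_{i\xi\zeta}$ be independent Poisson point processes on $[0,T]\times[0,\alpha^*]$. The intensity is $1/\e$ if $\xi$ and $\zeta$ are in the same class (\emph{fast points}) and $1$ otherwise (\emph{slow points}). At a point $(t,\theta)$ of $P_{i\xi\zeta}$, channel $i$ moves to $\zeta$ if $r^\e_{t-}(i)=\xi$ and $\theta\leq\alpha_{\xi\zeta}(y^\e_i(t))$.

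Let $T_1<\dots<T_{\kappa-1}$ be the times of the slow points, $T_0=0$ and $T_\kappa=T$. Then $\kappa\preceq1$, and the total number $n_\e$ of points satisfies $n_\e\preceq1/\e$. In Section \ref{Coupling} we build $\bar r$ so that it jumps only at the times $T_m$. We assume this property from now on, which is no restriction for statements about the law of $(u,\bar r,W)$.

\subsection{A priori estimates}

\begin{proposition}\label{reg}
The functions $y^\e$ and $\bar y$ are absolutely continuous, and
\[
\int_0^T|\dot y^\e|\,dt\preceq\e^{-1/2},\qquad|\dot{\bar y}(t)|\leq C\sum_{T_m<t}(t-T_m)^{-3/4}\quad\text{for almost all }t.
\]
In particular, the total variation of $\bar a$ is at most $C\kappa$.
\end{proposition}

\begin{proof}
Write $y=y^\e$, $y^0_i(t)=e^{t\D}u_0(x_i)$ and $\iota_i(t)=g(r^\e_t(i),y_i(t))$. Then $y=y^0+p*\iota$, where $p$ is the matrix $(p_t(x_i,x_m))$. The Cauchy-Schwarz inequality gives $|\dot y^0(t)|\leq C\|u_0\|_1t^{-3/4}$.

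Extend $y$ and $y^0$ by $y(0)$, and $\iota$ by $0$, to negative times. We have $|\iota(t)-\iota(t-\ell)|\leq C|y(t)-y(t-\ell)|$ except for $t$ in a set of measure at most $(1+n_\e)\ell$. In $L^1([0,T],e^{-Kt}dt)$, convolution by $p$ has norm at most $CK^{-1/2}$. Taking $K$ large, we get
\[
\int_0^T|y(t)-y(t-\ell)|\,dt\leq C(1+n_\e)\ell .
\]
So $y$ and $\iota$ have bounded variation. It follows that $y$ is absolutely continuous, with $\dot y=\dot y^0+p*d\iota$. In terms of Fourier modes,
\begin{equation}\label{modes}
\dot y_i=\dot y^0_i+\sum_{m=1}^N\sum_{k\geq1}e_k(x_i)e_k(x_m)\phi_{km},\qquad\phi_{km}(t)=\int_{[0,t]}e^{-\lambda_k(t-t')}d\iota_m(t').
\end{equation}
Integration by parts gives $|\phi_{km}|\leq C$, and clearly $\int_0^T|\phi_{km}|\leq{\rm Var}(\iota)/\lambda_k$. Hence the series converges in $L^1$, and
\[
{\rm Var}(y)\leq C+C\sum_k\min\big(1,k^{-2}{\rm Var}(\iota)\big)\leq C+C\,{\rm Var}(\iota)^{1/2}\leq C\big(1+n_\e+{\rm Var}(y)\big)^{1/2}.
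\]
Thus ${\rm Var}(y)\leq C(1+n_\e)^{1/2}\preceq\e^{-1/2}$.

The same argument shows that $\bar y$ is absolutely continuous and that
\[
|\dot{\bar y}|\leq C\sum_{T_m<t}(t-T_m)^{-3/4}+Ct^{-1/2}*|\dot{\bar y}|.
\]
Gronwall's lemma concludes the proof.
\end{proof}

\begin{proposition}\label{modulus}
Let $Z$ be a square integrable martingale with jumps bounded by $\delta\geq0$. Let $0<\ell\leq T$ and $\Lambda=\log(eT/\ell)$. If $\omega_{\langle Z\rangle}(\ell)\preceq v$, then $\omega_Z(\ell)\preceq\sqrt{v\Lambda}+\delta\Lambda$.
\end{proposition}

\begin{proof}
Cut $[0,T]$ at the multiples of $\ell$. Bernstein's inequality for martingales, applied on each piece, gives
\[
\PP\big(\omega_Z(\ell)>3x,\ \omega_{\langle Z\rangle}(\ell)\leq\theta v\big)\leq\frac{4T}\ell\exp\Big(-\frac{x^2}{2\theta v+2\delta x}\Big).
\]
For $\theta\geq1$ and $x=4\theta(\sqrt{v\Lambda}+\delta\Lambda)$, the right side is at most $4e^{-\theta}$. Moreover $\PP(\omega_{\langle Z\rangle}(\ell)>\theta v)\leq C_q\theta^{-q}$ for every $q$.
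\end{proof}

\subsection{The linearized equation}

Extend an input $D$ by $0$ to negative times, and define
\[
\cS D(t)=-\sum_i\int_0^\infty\partial_\ell p_\ell(\cdot,x_i)\big(D_i(t)-D_i(t-\ell)\big)d\ell,\qquad\cV D(t)=\sum_i\int_0^\infty p_\ell(\cdot,x_i)D_i(t-\ell)\,d\ell .
\]
By (\ref{kernel}), for $0\leq s\leq3/4$,
\begin{equation}\label{Sbound}
\|\cS D\|_{T,s}\leq C[D]_{1/4+s/2},\qquad\|\cS D\|_\infty\leq C[D]_{1/2}.
\end{equation}
When the first bound is finite, $\cS D$ is continuous in $H^s$ by dominated convergence. The $k$-th Fourier coefficient of $\cS D(t)$ is $\sum_ie_k(x_i)\int_0^te^{-\lambda_k(t-t')}dD_i(t')$. So $\cS D$ is the heat convolution of $\sum_i\delta_{x_i}dD_i$, and $\cV D$ is its primitive in time.

\begin{proposition}\label{linear}
If $[D]_{1/4}<\infty$, equation (\ref{limit}) with input $D$ has a unique solution $\cT D$. It is linear in $D$, and for $0\leq s<1/2$,
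\[
\|\cT D-\cS D\|_{T,3/4}\leq C\kappa[D]_{1/4},\qquad\|\cT D\|_{T,s}\leq C\kappa[D]_{1/4+s/2}.
\]
\end{proposition}

\begin{proof}
Put $p_\ell=0$ for $\ell\leq0$. Since $\int_\R(p_{\ell+\theta}-p_\ell)d\ell=0$, we have
\[
\cV D(t+\theta)-\cV D(t)=\sum_i\int_\R(p_{\ell+\theta}-p_\ell)(\cdot,x_i)\big(D_i(t-\ell)-D_i(t)\big)d\ell .
\]
The last factor is at most $[D]_{1/4}|\ell|^{1/4}$. Treating $|\ell|\leq\theta$ and $\ell>\theta$ separately with (\ref{kernel}), we find
\begin{equation}\label{holder}
\sup_I|\cV D(t+\theta)-\cV D(t)|\leq C[D]_{1/4}\,\theta^{3/4}.
\end{equation}
For any continuous $A$, integration by parts and Proposition \ref{reg} give
\begin{equation}\label{ibp}
\omega_{\int\bar a_idA}\leq C\kappa\,\omega_A .
\end{equation}
Therefore $D^1_i=\int_0^\cdot\bar a_i\,d(\cV D)(x_i)$ is $3/4$-H\"older. By (\ref{Sbound}), both $\|\cS D^1\|_{T,3/4}$ and $\|\cS D^1\|_\infty$ are at most $C\kappa[D]_{1/4}$.

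Next, the Volterra system
\[
\psi_i(t)=\bar a_i(t)\Big(\cS D^1(t)(x_i)+\sum_m\int_0^tp_{t-t'}(x_i,x_m)\psi_m(t')dt'\Big)
\]
has a bounded solution, with $\|\psi\|_\infty\leq C\|\cS D^1\|_\infty$. This uses only $|\bar a|\leq C$. Let $D^2=\int_0^\cdot\psi$ and $J=D+D^1+D^2$. Then $\int_0^\cdot\bar a_i\,d(\cV J)(x_i)=D^1_i+D^2_i$. Hence $\cT D=\cS J$ satisfies (\ref{weak}), and the bounds follow from (\ref{Sbound}).

For a solution with input $0$, (\ref{weak}) gives $V=\cV J$. By (\ref{ibp}), $J^*(t)=\sup_{[0,t]}|J|$ satisfies $J^*\leq C\kappa\,t^{-1/2}*J^*$. Thus $J=0$, which proves uniqueness.
\end{proof}

Proposition \ref{modulus} gives $\omega_X(\ell)\preceq(\ell\log(eT/\ell))^{1/2}$ for $\ell\leq T$, so that $[X]_\gamma\preceq1$ for $\gamma<1/2$. Since $X$ is Gaussian given $(u,\bar r)$, Proposition \ref{exist} follows with $z=\cT X$. We also obtain
\begin{equation}\label{rough}
\|z-\cS M\|_{T,3/4}\preceq1 .
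\end{equation}

\subsection{Identification of the drift}

The counterpart of $X$ for the slow-fast system is
\[
X^\e_i(t)=\e^{-1/2}\int_0^th(r^\e_{t'}(i),y^\e_i(t'))\,dt' .
\]
Let $M^\e_i$ be $\sqrt\e$ times the compensated sum of the jumps of $\Phi(r^\e_t(i),y^\e_i(t))$ at the fast points. This martingale has jumps at most $C\sqrt\e$, and $d\langle M^\e_i\rangle\leq C\,dt$.

\begin{proposition}\label{drift}
For every $i$,
\[
\sup_{t\leq T}\Big|X^\e_i(t)-M^\e_i(t)-\int_0^tb_{\bar r^\e_{t'}(i)}(y^\e_i(t'))\,dt'\Big|\preceq\sqrt\e .
\]
Moreover $[X^\e]_{1/2}\preceq L^{3/2}$.
\end{proposition}

\begin{proof}
We drop the superscript of $r^\e$ and $y^\e$, and write $\Psi_t=\Psi(r_t(i),y_i(t))$. The chain rule for $\Phi(r_t(i),y_i(t))$, the equation $Q\Phi=-h$ and (\ref{modes}) give
\begin{equation}\label{first}
X^\e_i(t)=M^\e_i(t)+\sqrt\e\sum_{m,k}e_k(x_i)e_k(x_m)\int_0^t\Psi_{t'}\phi_{km}(t')\,dt'+O(\kappa\sqrt\e).
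\end{equation}

Fix $k$ and $m$. Put $\nu=\e\lambda_k$, $\phi=\phi_{km}$ and $\chi=R_\nu\Psi$, so that $(Q-\nu)\chi=-\Psi$. We have $d\phi=-\lambda_k\phi\,dt+d\iota_m$. In the product $\chi(r_t(i),y_i(t))\phi(t)$, the term $-\lambda_k\phi\,dt$ and the compensator of the fast jumps together produce the drift $\e^{-1}(-\Psi_t\phi+F(r_t,y(t)))$, where
\[
F(r,y)=\chi(r(i),y_i)\,(Qg)(r(m),y_m)+1_{i=m}\Gamma(\chi,g)(r(i),y_i).
\]
Let $\bar F$ be the average of $F$ under the product of the invariant laws of the classes of $r$. If $m\neq i$, then $\bar F=0$ because $\Pi Qg=0$. If $m=i$ and $r(i)\in E_j$, then
\[
\bar F=\mu_j\big(Q(\chi g)-gQ\chi\big)=-\mu_j(hQ\chi)=\beta_j(\nu,y_i).
\]

The fast generator $\mathcal Q(y)$ of the $N$ channels has a unique invariant law on each product of classes. As in Section \ref{Sing}, we can thus solve $\mathcal Q\chi'=-(F-\bar F)$ by inverting a matrix. By (\ref{resolvent}), the functions $\chi$, $F$, $\chi'$ and their Lipschitz constants in $y$ are at most $C/(1+\nu)$. The process
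\[
\Xi_t=\chi(r_t(i),y_i(t))\phi(t)+\chi'(r_t,y(t))
\]
is bounded by $C/(1+\nu)$ and satisfies
\[
d\Xi_t=\e^{-1}(\bar F-\Psi_t\phi)\,dt+dZ_t+dA_t .
\]
Here $Z$ is a martingale with jumps at most $C/(1+\nu)$ and $\langle Z\rangle_T\leq C\e^{-1}(1+\nu)^{-2}$. The process $A$ collects the slow jumps and the terms due to the motion of $y$, including the continuous part of $d\iota_m$. Its variation is at most $C(\kappa+\int_0^T|\dot y|)/(1+\nu)$. Propositions \ref{reg} and \ref{modulus} now yield, uniformly in $k$,
\[
\sup_{t\leq T}\Big|\int_0^t(\Psi\phi-\bar F)\,dt'\Big|\preceq\frac{\sqrt\e}{1+\e\lambda_k}.
\]

We have $\sqrt\e\sum_k(1+\e\lambda_k)^{-1}\leq C$. Up to an error $\preceq\sqrt\e$, the second term on the right of (\ref{first}) is therefore the time integral of
\[
\sqrt\e\sum_k(1-\cos(2k\pi x_i))\,\beta_j(\e\lambda_k,y_i),\qquad j=\bar r^\e(i).
\]
By (\ref{resolvent}), $x\mapsto\beta_j(x^2,y)$ is integrable and has variation at most $C$. The part without the cosine is a Riemann sum of step $\pi\sqrt\e$, and equals $b_j(y_i)+O(\sqrt\e)$. The partial sums of $\cos(2k\pi x_i)$ are bounded, so the other part is $O(\sqrt\e)$ by Abel summation. This proves the first assertion.

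Together with Proposition \ref{modulus}, it gives $\omega_{X^\e}(\ell)\preceq\sqrt{\ell L}$ for $\e L\leq\ell\leq T$. For $\ell\leq\e L$ we use $\omega_{X^\e}(\ell)\leq C\ell/\sqrt\e$. Integration against $\ell^{-3/2}$ gives the second assertion.
\end{proof}

\subsection{The coupling}\label{Coupling}

We need a strong approximation for one channel at a fixed potential. It is essentially the theorem of Merlev\`ede and Rio \cite{MR}, see also \cite{BS}. Because we require uniform constants and an independence property, we prove it in the appendix.

\begin{proposition}\label{KMT}
Let $j\leq l$, $y\in Y$ and $S>0$. The stationary chain $(\xi_t)_{t\leq S}$ on $E_j$ with generator $Q(y)$ can be coupled with a standard Brownian motion $B$, independent of $\xi_S$, in such a way that for all $x\geq0$
\[
\PP\Big(\sup_{t\leq S}\Big|\int_0^th(\xi_{t'},y)dt'-\sigma_j(y)B_t\Big|>C\log(2+S)+x\Big)\leq Ce^{-cx}.
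\]
The constants do not depend on $y$ or $S$.
\end{proposition}

\paragraph{The mesh.} Put $\eta=\sqrt\e L^{3/2}$, so that $\sqrt\eta=\rho_0(\e)$. The mesh $0=t_0<t_1<\cdots$ consists of $T$ and, for each $m$, of the times $T_m+(k\eta)^{8/5}$, $k=0,1,\dots$, which lie in $[T_m,T_{m+1})$. It is finer where $\bar y$ may move quickly. We call the intervals $[t_n,t_{n+1})$ blocks. Since $t\mapsto t^{5/8}$ is subadditive, an interval of length $\ell$ contains at most
\begin{equation}\label{count}
2\kappa\,(1+\ell^{5/8}/\eta)
\end{equation}
mesh times.

\paragraph{The frozen channels and the averaged process.} We proceed block by block. Given $(u,\bar r)$ at time $t_n$, keep $\bar r$ constant on $[t_n,t_{n+1})$ and solve the averaged equation there. On this block, let $\hat y_i$ be $\bar y_i(t_n)$ rounded down to $\e\mathbb Z$, and let $j=\bar r_{t_n}(i)$.

Draw $\hat r_{t_n}(i)$ afresh with law $\mu_j(\hat y_i)$, independently for each $i$. Let $\hat r(i)$ move on the block with the same fast points as $r^\e(i)$, but with the thresholds $\alpha_{\xi\zeta}(\hat y_i)$. If the block ends at a slow point $(t,\theta)$ of $P_{i\xi\zeta}$, let $\bar r(i)$ jump to the class of $\zeta$ when
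\begin{equation}\label{accept}
\hat r_{t-}(i)=\xi\quad\text{and}\quad\theta\leq\alpha_{\xi\zeta}(\bar y_i(t))\,\frac{\mu_j(\bar y_i(t))(\xi)}{\mu_j(\hat y_i)(\xi)}.
\end{equation}
The weights $\mu_j(y)(\xi)$ are bounded below on the support of $\mu_j$. So we can choose $\alpha^*$ larger than all these thresholds.

Condition on the times and labels $(i,\xi,\zeta)$ of the slow points, and on $(u,\bar r)$ up to $t_n$. Then $\hat r_{t-}(i)$ has law $\mu_j(\hat y_i)$, and (\ref{accept}) has probability $\mu_j(\bar y_i(t))(\xi)\alpha_{\xi\zeta}(\bar y_i(t))/\alpha^*$. This is the thinning construction of the averaged PDMP, so $(u,\bar r)$ has exactly the required law. All the processes built so far are adapted to the filtration $(\mathcal F_t)$ generated by the Poisson points and the fresh draws.

\paragraph{The Brownian motion.} Suppose that $W$ is built up to $t_n$. Let $\cG_n$ be generated by all the slow points and by $(\hat r,W)$ on $[0,t_n)$. Given $\cG_n$, the processes $\hat r_{t_n+\e t}(i)$, $0\leq t<S=(t_{n+1}-t_n)/\e$, are independent stationary chains. For each $i$, use new independent randomness to draw $B$ from its conditional law given the chain in Proposition \ref{KMT}. Set $W_i(t_n+\e t)=W_i(t_n)+\sqrt\e B_t$. The couplings in the appendix are restrictions of those with $S$ an integer, and $\hat y_i\in\e\mathbb Z$, so this construction is measurable.

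Given $\cG_n$, the increments of $W$ on the block are Brownian and independent of the terminal state $\hat r_{t_{n+1}-}$. The conditional law of this state depends only on the slow points and the earlier terminal states. By induction, $W$ is a Brownian motion independent of the slow points and of all the terminal states. These determine $(u,\bar r,\hat y)$. We have thus defined a coupling.

\medskip
Let $\tau$ be the first time at which $\bar r^\e\neq\bar r$, so that $\Omega_\e=\{\tau>T\}$. For $t\leq\tau\wedge T$,
\begin{equation}\label{zeq}
z^\e_t=\cS X^\e(t)+\e^{-1/2}\sum_i\int_0^tp_{t-t'}(\cdot,x_i)\big(f_{\bar r(i)}(y^\e_i)-f_{\bar r(i)}(\bar y_i)\big)dt'.
\end{equation}
Gronwall's lemma, (\ref{Sbound}) and Proposition \ref{drift} give
\begin{equation}\label{apriori}
\sup_{t\leq\tau\wedge T}|y^\e(t)-\bar y(t)|\leq C\sqrt\e\,[X^\e]_{1/2}\preceq\eta .
\end{equation}
We measure the difference between the true and the frozen channels by
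\[
\Theta(t)=\int_0^{t\wedge\tau}\big(1_{r^\e_{t'}\neq\hat r_{t'}}+\mathsf d(t')\big)dt',\qquad\mathsf d=|y^\e-\bar y|+|\bar y-\hat y| .
\]

\begin{proposition}\label{theta}
For $\e L\leq\ell\leq T$ we have $\omega_\Theta(\ell)\preceq\eta\ell^{5/8}+\e L$. Moreover $\PP(\tau\leq T)\leq C\eta$.
\end{proposition}

\begin{proof}
On the block which starts at $T_m+(k\eta)^{8/5}$, Proposition \ref{reg} gives
\[
|\bar y(t)-\hat y(t)|\leq C\e+C\kappa\,\eta^{2/5}\big((k+1)^{2/5}-k^{2/5}\big)\leq C\kappa\,\eta\,(t-T_m)^{-3/8}.
\]
We used $(k+1)^{2/5}-k^{2/5}\leq(k+1)^{-3/5}$ and $t-T_m\leq((k+1)\eta)^{8/5}$. Integrating, and adding (\ref{apriori}), we get
\begin{equation}\label{freeze}
\omega_{\int_0^\cdot|\bar y-\hat y|}(\ell)\preceq\eta\ell^{5/8},\qquad\omega_{\int_0^{\cdot\wedge\tau}\mathsf d}(\ell)\preceq\eta\ell^{5/8}.
\end{equation}

For $\xi,\zeta$ in the same class, let $\Upsilon(\xi,\zeta,y)$ be the mean meeting time of two independent chains with generator $Q(y)$, started at $\xi$ and $\zeta$. By (A1) and (A2), $\Upsilon\leq C$. It vanishes on the diagonal, and off the diagonal the generator of the pair maps it to $-1$.

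Consider $\sum_i\Upsilon(r^\e_t(i),\hat r_t(i),\hat y_i)$ for $t<\tau$. If $r^\e(i)\neq\hat r(i)$, the two states use different Poisson processes, and the drift of the $i$-th term is at most $\e^{-1}(C\mathsf d-1)$. If they are equal, they separate at rate at most $C\mathsf d/\e$. All other jumps are bounded and occur at mesh times. Hence, if $[t,t']$ contains $n$ mesh times,
\[
\Theta(t')-\Theta(t)\leq C\e(1+n)+C\int_{t\wedge\tau}^{t'\wedge\tau}\mathsf d+Z_{t'}-Z_t .
\]
Here $Z$ is $\e$ times the compensated sum of the fast jumps, stopped at $\tau$. It is an $(\mathcal F_t)$-martingale with jumps at most $C\e$, and $d\langle Z\rangle\leq C\e\,d\Theta$.

For $c$ small, $\exp(c\,\e^{-1}(Z-\Theta/2))$ is therefore a supermartingale. The increment of $Z-\Theta/2$ over a given interval thus exceeds $\e x$ with probability at most $e^{-cx}$. Cut $[0,T]$ at the multiples of $\ell$. The positive parts of these increments over the pieces have a maximum $\preceq\e L$. Since $\Theta$ is nondecreasing and $\e/\eta\leq\eta$, the first assertion follows from (\ref{count}) and (\ref{freeze}).

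If $r^\e_{t-}=\hat r_{t-}$, a slow point can separate $\bar r^\e$ from $\bar r$ only if its mark falls between $\alpha_{\xi\zeta}(y^\e_i(t))$ and the threshold in (\ref{accept}). These differ by at most $C\mathsf d(t-)$. The compensation formula gives $\PP(\tau\leq T)\leq C\,\EE\Theta(T)\leq C\eta$.
\end{proof}

\subsection{The upper bound}

\begin{proposition}\label{inputs}
For $\e L\leq\ell\leq T$,
\begin{equation}\label{target}
1_{\Omega_\e}\,\omega_{X^\e-X}(\ell)\preceq\sqrt\e L+\sqrt\eta\,\ell^{3/10}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\hat M_i$ be $\sqrt\e$ times the compensated sum of the jumps of $\Phi(\hat r_t(i),\hat y_i)$ at the fast points. Put $\hat\sigma_i=\sigma_{\bar r(i)}(\hat y_i)$. By Proposition \ref{drift} and (\ref{apriori}), it is enough to prove the bound for each term of
\[
M^\e_i-M_i=(M^\e_i-\hat M_i)+\int_0^\cdot(\hat\sigma_i-\bar\sigma_i)dW_i+\Big(\hat M_i-\int_0^\cdot\hat\sigma_idW_i\Big).
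\]

The first term, stopped at $\tau$, is an $(\mathcal F_t)$-martingale with jumps at most $C\sqrt\e$. Its bracket has increments at most $C\,d\Theta$. Indeed, when $r^\e(i)=\hat r(i)$, the points which move only one of the two states have rate at most $C\mathsf d/\e$, and those which move both contribute jumps at most $C\sqrt\e\,\mathsf d$. Propositions \ref{modulus} and \ref{theta} give the bound, because $\ell^{5/16}\log^{1/2}(eT/\ell)\leq C\ell^{3/10}$.

The second term is a continuous martingale given $(u,\bar r,\hat y)$, and $|\hat\sigma_i-\bar\sigma_i|^2\leq C|\bar y-\hat y|$. We conclude by (\ref{freeze}) and Proposition \ref{modulus}.

Call the third term $Z$. For $t$ in the block which starts at $t_n$,
\[
\hat M_i(t)-\hat M_i(t_n)=\e^{-1/2}\int_{t_n}^th(\hat r_{t'}(i),\hat y_i)dt'+\sqrt\e\big(\Phi(\hat r_t(i),\hat y_i)-\Phi(\hat r_{t_n}(i),\hat y_i)\big).
\]
Given $\cG_n$, the increment $Z_{t_{n+1}}-Z_{t_n}$ is centered, by stationarity. By Proposition \ref{KMT}, the oscillation $O_n$ of $Z$ on the block satisfies
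\[
\PP\big(O_n>\sqrt\e(CL+x)\,\big|\,\cG_n\big)\leq Ce^{-cx}.
\]
There are at most $C\kappa/\eta$ blocks, so $\max_nO_n\preceq\sqrt\e L$. If $\ell^{5/8}\leq\eta$, then (\ref{count}) gives $\omega_Z(\ell)\leq C\kappa\max_nO_n\preceq\sqrt\e L$.

Otherwise, condition on the slow points and cut $[0,T]$ at the multiples of $\ell$. Each piece contains at most $C\kappa\ell^{5/8}/\eta$ full blocks. By Burkholder's inequality, the largest partial sum of their increments has conditional $L^q$ norm at most $C_q\sqrt\e L(\kappa\ell^{5/8}/\eta)^{1/2}$. Taking the maximum over the pieces costs a factor $C\ell^{-1/q}$. For $q\geq80$ we have $5/16-1/q\geq3/10$, and also $\sqrt\e L/\sqrt\eta\leq\sqrt\eta$. The incomplete blocks add at most $C\max_nO_n$. This proves (\ref{target}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{CLT}(i)]
The bound on $\PP(\Omega_\e^c)$ is in Proposition \ref{theta}. Let $\gamma=1/4+s/2\in[1/4,1/2)$, so that $\rho_s(\e)=(\e L)^{1/2-\gamma}\sqrt L$. For $\ell\leq\e L$ we bound the two inputs separately:
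\[
\omega_{X^\e-X}(\ell)\preceq\ell/\sqrt\e+(\ell\log(eT/\ell))^{1/2}.
\]
These values of $\ell$ contribute $\preceq\rho_s(\e)$ to $[X^\e-X]_\gamma$. For $\ell\geq\e L$ we use (\ref{target}) and $\ell^{-\gamma}\leq(\e L)^{1/4-\gamma}\ell^{-1/4}$. Since $3/10>1/4$, the contribution on $\Omega_\e$ is
\[
\preceq\sqrt\e L(\e L)^{-\gamma}+\sqrt\eta\,(\e L)^{1/4-\gamma}=2\rho_s(\e).
\]

On $\Omega_\e$, equation (\ref{zeq}) says that $z^\e=\cT(X^\e+U)$, where $U(0)=0$ and
\[
\dot U_i=\e^{-1/2}\big(f_{\bar r(i)}(y^\e_i)-f_{\bar r(i)}(\bar y_i)-\bar a_i(y^\e_i-\bar y_i)\big).
\]
By (\ref{apriori}), $1_{\Omega_\e}\|\dot U\|_\infty\preceq\sqrt\e L^3\leq C\rho_s(\e)$. Proposition \ref{linear} finally gives
\[
1_{\Omega_\e}\|z^\e-z\|_{T,s}\leq C\kappa\,1_{\Omega_\e}[X^\e-X+U]_\gamma\preceq\rho_s(\e).\qedhere
\]
\end{proof}

\subsection{The lower bound}

Here and in the next section we use the classical inequalities of Borell, Dudley and Sudakov-Fernique for Gaussian processes, see \cite{AT}. Since the currents are bounded, every coupling satisfies
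\begin{equation}\label{fourier}
|(z^\e_t,e_k)|\leq C\e^{-1/2}\lambda_k^{-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{CLT}(ii) and (iii)]
Condition on $(u,\bar r)$. We may assume $\sigma_*>0$. Choose $i$ and a time interval on which $\bar\sigma_i\geq\sigma_*/2$. For an integer $K$, let
\[
\varphi_K=\sum_{K<k\leq2K}e_k(x_i)e_k,\qquad G(t)=(\cS M(t),\varphi_K).
\]
Then $\|\varphi_K\|_{-s}\leq CK^{1/2-s}$ for $s\geq0$, and $\sum_{K<k\leq2K}e_k(x_i)^2=K+O(1)$. The centered Gaussian process $G$ has variance at most $C\int_0^\infty K^2e^{-2\lambda_K\ell}d\ell\leq C$.

Let $t'$ and $t\geq t'+K^{-2}$ be in the chosen interval. Keeping only the noise $dW_i$ on $[t-K^{-2},t]$, we get for large $K$
\[
\EE(G(t)-G(t'))^2\geq\frac{\sigma_*^2}4\int_0^{K^{-2}}\Big(\sum_{K<k\leq2K}e_k(x_i)^2e^{-\lambda_k\ell}\Big)^2d\ell\geq c\,\sigma_*^2 .
\]
For large $K$ the interval contains at least $K$ times spaced by $K^{-2}$. Comparison with independent variables gives $\EE\max G\geq c\,\sigma_*\sqrt{\log K}$. By (\ref{rough}), $(z_t,\varphi_K)-G(t)$ tends to $0$ uniformly in $t$. Borell's inequality then provides a deterministic $c_0>0$ such that
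\begin{equation}\label{peak}
\PP\Big(\max_{t\leq T}\,(z_t,\varphi_K)\geq c_0\sigma_*\sqrt{\log K}\ \Big|\ u,\bar r\Big)\longrightarrow1\qquad(K\to\infty).
\end{equation}
Since $\|\varphi_K\|_{-1/2}\leq C$, this proves (iii).

Now take $K=\lceil A\sigma_*^{-1}(\e L)^{-1/2}\rceil$. Then $\log K\geq L/4$ for small $\e$. By (\ref{fourier}),
\[
|(z^\e_t,\varphi_K)|\leq C\e^{-1/2}K^{-1}\leq C\sigma_*\sqrt L/A,
\]
and we fix the constant $A$ so that this is at most $c_0\sigma_*\sqrt L/4$. For small $\e$, on the event in (\ref{peak}),
\[
\|z^\e-z\|_{T,s}\geq c\,\sigma_*\sqrt L\,K^{s-1/2}\geq c'\sigma_*^{3/2-s}\rho_s(\e).
\]
The probability of that event does not depend on the coupling. Integration over $(u,\bar r)$ proves (ii).
\end{proof}

\subsection{The maximal deviation}

\begin{proof}[Proof of Theorem \ref{Max}]
Between the channels, $z^\e$ solves the heat equation. It is continuous and vanishes at $t=0$ and at the ends of $I$. By the maximum principle, $\|z^\e\|_\infty=\max_{i,t}|z^\e_t(x_i)|$.

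Put $\theta=\e L$. From (\ref{fourier}), and from (\ref{kernel}) and Theorem \ref{CLT}(i), we get
\[
\|z^\e-e^{\theta\D}z^\e\|_\infty\leq C\sqrt{\theta/\e}=C\sqrt L,\qquad1_{\Omega_\e}\|e^{\theta\D}(z^\e-z)\|_\infty\preceq\theta^{-1/4}\rho_0(\e)=\sqrt L .
\]
In view of (\ref{rough}), it remains to show that $L^{-1}\max_{i,t}|G_i(t)|\to\sigma_*/\sqrt{2\pi}$ in probability, where
\[
G_i(t)=\sum_m\int_0^tp_{t-t'+\theta}(x_i,x_m)\bar\sigma_m(t')\,dW_m(t').
\]
We work conditionally on $(u,\bar r)$.

By (\ref{diag}), the variance of $G_i(t)$ is at most $\sigma_*^2L/(4\pi)+C$. By (\ref{kernel}), $\EE(G_i(t)-G_i(t'))^2\leq C|t-t'|/\theta$ when $|t-t'|\leq\theta$. The oscillations of $G_i$ between consecutive multiples of $\theta$ thus have uniformly sub-Gaussian tails, and their maximum is $O(\sqrt L)$ in probability. A union bound over the multiples of $\theta$ gives $\max|G_i|\leq(\sigma_*/\sqrt{2\pi}+o(1))L$ in probability.

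For the converse we compare with a branching random walk, a standard method for logarithmically correlated fields, see for instance \cite{BZ}. Let $0<\sigma'<\sigma_*$. Choose $i$ and an interval $[t_*-\delta,t_*+\delta]\subset[0,T]$ on which $\bar\sigma_i\geq\sigma'$. Let $t'$ and $t=t'+\ell$ be in $[t_*,t_*+\delta]$, with $\ell\geq\theta$. Keep only the noise $dW_i$ on $[t'-\ell,t]$, and write $p_v=p_v(x_i,x_i)$. By (\ref{diag}) and $\int_0^\ell p_vp_{v+\ell}\,dv\leq C$,
\[
\EE(G_i(t)-G_i(t'))^2\geq\sigma'^2\int_\theta^\ell\big(p_v^2+(p_v-p_{v+\ell})^2\big)dv\geq\frac{\sigma'^2}{2\pi}\big(\log(\ell/\theta)-C_1\big).
\]

Fix an integer $K\geq2$. Let $n$ be the largest integer with $\delta(2K)^{-n-1}\geq e^{C_1}\theta$, so that $n\sim L/\log(2K)$. Consider the times
\[
t_*+2\delta\sum_{k=1}^nd_k(2K)^{-k},\qquad d_k\in\{0,\dots,K-1\}.
\]
Two of them whose digits first differ at rank $k$ are at least $\delta(2K)^{-k}$ apart. The corresponding increment of $G_i$ has variance at least $2v_K(n+1-k)$, where $v_K=\sigma'^2\log(2K)/(4\pi)$.

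This is the variance of the increment between the same two leaves for a $K$-ary branching random walk with centered Gaussian steps of variance $v_K$. The maximum of that walk is equivalent to $n\sqrt{2v_K\log K}$ almost surely \cite{Biggins}, hence also in mean by Borell's inequality. The Sudakov-Fernique inequality gives
\[
\liminf_{\e\to0}L^{-1}\EE\max_tG_i(t)\geq\frac{\sigma'}{\sqrt{2\pi}}\Big(\frac{\log K}{\log2K}\Big)^{1/2}.
\]
By Borell's inequality again, $\max G_i$ is within $O(\sqrt L)$ of its mean in probability. We conclude by letting $K\to\infty$ and $\sigma'\to\sigma_*$.
\end{proof}

\subsection{Langevin approximation}

\begin{proof}[Proof of Theorem \ref{Lang}]
Given $\bar r$, the mild form of (\ref{lang}) at the points $x_i$ is a stochastic Volterra system in $\R^N$ with bounded Lipschitz coefficients. Its drift kernel is integrable, and its noise kernel $p_{t+\e}(x_i,x_m)$ is smooth. Picard iteration in the norm $\sup_te^{-Kt}(\EE|\tilde y(t)|^2)^{1/2}$, with $K$ large, gives a unique solution. It determines $\tilde u^\e\in\cC([0,T],H^1)$.

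Let $\tilde z=(\tilde u^\e-u)/\sqrt\e$ and $\gamma=1/4+s/2$. We shall prove
\begin{equation}\label{langz}
\|\tilde z-z\|_{T,s}\preceq\e^{1/2-\gamma}\sqrt L .
\end{equation}
The right side is $o(\rho_s(\e))$, so both assertions will follow from Theorem \ref{CLT}.

We have $\tilde z=e^{\e\D}\cS\tilde M+\cS\tilde U$, where
\[
\tilde M_i=\int_0^\cdot\sigma_{\bar r(i)}(\tilde y_i)dW_i,\qquad\tilde U_i=\int_0^\cdot\Big(\frac{f_{\bar r(i)}(\tilde y_i)-f_{\bar r(i)}(\bar y_i)}{\sqrt\e}+b_{\bar r(i)}(\tilde y_i)\Big)dt .
\]
Proposition \ref{modulus} gives $\omega_{\tilde M}(\ell)\preceq(\ell\log(eT/\ell))^{1/2}$ for $\ell\leq T$. By (\ref{kernel}),
\begin{align}
\|e^{\e\D}\cS\tilde M\|_\infty&\leq C\int_0^\infty(\ell+\e)^{-3/2}\omega_{\tilde M}(\ell)\,d\ell\preceq L^{3/2},\label{l1}\\
\|(1-e^{\e\D})\cS\tilde M\|_{T,s}&\leq C\int_0^\infty\min(1,\e/\ell)\,\ell^{-1-\gamma}\omega_{\tilde M}(\ell)\,d\ell\preceq\e^{1/2-\gamma}\sqrt L.\label{l2}
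\end{align}
From (\ref{l1}) and Gronwall's lemma, $\|\tilde y-\bar y\|_\infty\preceq\eta$. Since $\sigma_j$ is Lipschitz, Proposition \ref{modulus} gives $[\tilde M-M]_\gamma\preceq\eta$. By Taylor's formula, the derivative of $\tilde U_i$ differs from $\bar a_i\tilde z(x_i)+\bar b_i$ by a function whose supremum is $\preceq\sqrt\e L^3$.

Set $w=\cS(\tilde M+\tilde U)=\tilde z+(1-e^{\e\D})\cS\tilde M$. Its primitive in time at $x_i$ is $\int_0^\cdot\tilde z(x_i)+A_i$, where $A_i=((1-e^{\e\D})\cV\tilde M)(x_i)$. By (\ref{weak}), $w=\cT D$ with
\[
D_i=\tilde M_i+\tilde U_i-\int_0^\cdot\bar a_i\tilde z(x_i)\,dt-\int_0^\cdot\bar a_i\,dA_i .
\]
We have $\int_0^\infty\|p_\ell-p_{\ell+\e}\|_\infty d\ell\leq C\sqrt\e$. With (\ref{holder}), this gives $\omega_{A_i}(\ell)\preceq\min(\ell^{3/4},\sqrt\e)$, hence $[A_i]_\gamma\preceq\e^{1/2-\gamma}$. Using (\ref{ibp}), we obtain
\[
[D-X]_\gamma\preceq\eta+\sqrt\e L^3+\e^{1/2-\gamma}\leq C\e^{1/2-\gamma}.
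\]
Proposition \ref{linear} and (\ref{l2}) now yield (\ref{langz}).
\end{proof}

\section{Example}\label{Ex}

Take two-state potassium channels, as in the Morris-Lecar example of \cite{GT2}, with no calcium current and no stimulus. Here $E=\{0,1\}$ and $l=1$. A closed channel carries no current, and an open one carries $g_1(y)=N^{-1}c_{\rm K}(v_{\rm K}-y)$, with $c_{\rm K}>0$. The rates $\alpha_{01}$ and $\alpha_{10}$ are positive and satisfy (A1). Put $k=\alpha_{01}+\alpha_{10}$ and $n=\alpha_{01}/k$.

On centered functions, $-Q$ is multiplication by $k$. Thus $h=g_1(1_{\xi=1}-n)$ and $\Psi=(g_1/k)'(1_{\xi=1}-n)$, and (\ref{coef}) becomes
\[
\sigma^2=\frac{2n(1-n)g_1^2}{k},\qquad b=\frac12\,n(1-n)\sqrt k\,g_1\Big(\frac{g_1}k\Big)'.
\]
The drift is present even when the rates are constant. In that case
\[
b(y)=-\frac{n(1-n)c_{\rm K}^2(v_{\rm K}-y)}{2N^2\sqrt k}.
\]
Indeed, an open channel pulls the local potential towards $v_{\rm K}$ and so weakens its own current.

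We have $\sigma_*>0$ as soon as $u_0(x_i)\neq v_{\rm K}$ for some $i$. The Wasserstein distance between $z^\e$ and $z$ in $\cC([0,T],L^2(I))$ is then of order $\e^{1/4}\log^{3/4}(1/\e)$. The distance between $u^\e$ and $\tilde u^\e$ is of order $(\e\log(1/\e))^{3/4}$. Finally, in probability,
\[
\frac{\|u^\e-u\|_\infty}{\sqrt\e\log(1/\e)}\longrightarrow\frac{c_{\rm K}}{N\sqrt\pi}\,\max_{i,\,t\leq T}\ |v_{\rm K}-u_t(x_i)|\Big(\frac{\alpha_{01}\alpha_{10}}{(\alpha_{01}+\alpha_{10})^3}\Big)^{1/2}(u_t(x_i)).
\]

\appendix

\section{Strong approximation of a frozen channel}

As in \cite{MR,BS}, we combine regeneration with a theorem of Zaitsev \cite{Z98}, restated as Theorem 2 and Corollary 1 of \cite{Z02}. We use it in the following form. Consider a random walk in $\R^2$ whose step $\zeta$ is centered, has identity covariance and satisfies $\EE e^{|\zeta|/K}\leq2$. For each $n_0$, the walk can be coupled with a standard Gaussian walk so that their maximal distance up to time $n_0$ exceeds $C\log(2+n_0)+x$ with probability at most $e^{-cx}$. The constants depend only on $K$. (By Cauchy's estimates, the law of $\zeta$ is in Zaitsev's class $\mathcal A_2$ with a parameter which depends only on $K$.)

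\begin{proof}[Proof of Proposition \ref{KMT}]
We may take $S$ to be an integer. In general, we keep the last $S$ units of time of the coupling for $\lceil S\rceil$, which at most doubles the error. The chain lives on the support of $\mu_j$, where it is irreducible. If $h(\cdot,y)$ vanishes there, there is nothing to prove. Otherwise, since $h$ is bounded, we may normalize it so that $\max|h|=1$ on this support.

Reverse time. The reversed chain has the same asymptotic variance $\sigma^2=2\mu_j(h\Phi)$. Its transition graph is fixed, and its nonzero rates stay in a compact subset of $(0,\infty)$. It is enough to couple it with a Brownian motion for each fixed initial state. The Brownian motion is then independent of that state, and reversing both processes at most doubles the error.

Fix the initial state. Let $A(t)$ be the integral of $h$ along the reversed chain, and let $0=\vartheta_0<\vartheta_1<\cdots$ be its successive entrance times into the initial state. Put $m=\EE\vartheta_1$. Then $(\vartheta_n-nm,A(\vartheta_n))$ is a centered random walk whose steps have a uniformly bounded exponential moment. Their covariance matrix $\Sigma$ satisfies $\Sigma_{22}=m\sigma^2$.

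This matrix is invertible. Indeed, given the states visited, $a\vartheta_1+a'A(\vartheta_1)$ is a combination of independent exponential holding times with coefficients $a+a'h(\cdot)$. Each state is visited with positive probability and $h$ is not constant, so the variance is positive unless $a=a'=0$. The rates and the normalized centered function $h$ range over a compact set, on which $m$ and $\Sigma$ are continuous. Hence $m$ and the eigenvalues of $\Sigma$ lie between two positive constants.

Let $(B',B'')$ be a planar Brownian motion with covariance $\Sigma/m$. Let $\vartheta'_n$ be the first time at which $t-B'_t=nm$. Then
\[
(\vartheta'_n-nm,\ B''(\vartheta'_n))=(B',B'')(\vartheta'_n)
\]
is a random walk. We have $\PP(\vartheta'_1>t)\leq\PP(t-B'_t<m)\leq Ce^{-ct}$, so its steps have a uniformly bounded exponential moment. By Wald's identities, they are centered with covariance $\Sigma$.

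Apply Zaitsev's theorem to both walks, multiplied by $\Sigma^{-1/2}$, with $n_0=\lceil2S/m\rceil$. Glue the two couplings along the Gaussian walk, and draw the chain and $(B',B'')$ conditionally on their walks. Let $v=C\log(2+S)+x$, with $C$ large. Outside an event of probability $Ce^{-cx}$, the following statements hold.
\begin{itemize}
\item For $n\leq n_0$, $|\vartheta_n-\vartheta'_n|\leq v$ and $|A(\vartheta_n)-B''(\vartheta'_n)|\leq v$, by Zaitsev's theorem.
\item The first $n_0$ cycles last at most $v$, and $\vartheta_{n_0}\geq S-v$, by a union bound and Chernoff's inequality.
\item If $t\leq S$ and $|t-t'|\leq2v$, then $|B''_t-B''_{t'}|\leq Cv$, by the reflection principle and a union bound.
\end{itemize}
Every $t\leq S$ is then within $v$ of some $\vartheta_n$ with $n\leq n_0$, and
\[
|A(t)-B''_t|\leq|A(t)-A(\vartheta_n)|+|A(\vartheta_n)-B''(\vartheta'_n)|+|B''(\vartheta'_n)-B''_t|\leq Cv .
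\]
Since $B''/\sigma$ is a standard Brownian motion, the proof is complete.
\end{proof}

\end{document}
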